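# Joint Power and Admission Control with Arbitrary Gains: A Polylogarithmic Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Dai, and Luo showed that joint power and admission control is equivalent to an ℓ₀-minimization problem whose leading term counts the removed links. They proposed a linear programming deflation heuristic for it. We give a deflation algorithm with a worst-case guarantee. For rational data of bit length $L$, the algorithm is randomized and runs in time $L^{O(\log L/\log\log L)}$. With high probability it removes at most $(\log L)^{O(1)}$ times the minimum number of links and spends no more total power than an optimal solution. Every retained link meets its signal to interference plus noise ratio (SINR) target exactly and within its power budget. Nothing is assumed about the geometry, symmetry, or dynamic range of the gains. For each fixed $\epsilon>0$, the same algorithm achieves ratio $O(L^\epsilon)$ in polynomial time. The ratios concern the number of removed links, not the number of supported ones.

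**Index Terms**

Admission control, approximation algorithm, link removal, power control, Sherali–Adams hierarchy, sparse optimization.

## I. Introduction

When mutual interference prevents the links of a wireless network from all reaching their SINR targets, some must be switched off. Joint power and admission control asks for the fewest such links and, subject to that, for the least total power.

Liu, Dai, and Luo [1] merged these two goals into one ℓ₀-minimization problem. Their reformulation is exact but NP-hard, and their deflation algorithm has no approximation guarantee. In this paper we show that both terms of their objective can be controlled on every instance.

### A. Related Work

Linear programming deflation was used for this problem in [2] and refined in [1]. Liu, Dai, and Ma [3] proved that a nonconvex $\ell_q$ relaxation is exact for all $q$ below an instance-dependent threshold. They also proved that this relaxation is NP-hard. None of these works bounds the worst-case ratio between the number of removed links and the optimum.

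The number of *supported* links is hard to approximate for arbitrary gains, since maximum independent set is a special case [1], [2]. Constant factors are known under geometric path loss [4], and for fixed powers when a fraction of the links bounded away from one half from above can be supported [5].

The closest algorithmic work is by Saha et al. [6]. They reduce the spectral radius of an undirected graph by hitting walks. They obtain a logarithmic ratio while exceeding the target by a factor $1+\epsilon$. Here the matrix is nonsymmetric, there are power budgets, and no violation is allowed.

If sums of interference terms are replaced by maxima, link removal becomes the problem of destroying negative cycles [7] and short paths. For length-bounded cuts, Baier et al. [8] gave polynomial ratios, and Lee [9] excluded constant ratios under the Unique Games Conjecture.

We borrow the following tools:

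- the Sherali–Adams hierarchy [10];
- rounding as a separation oracle [11];
- independent randomized rounding [12];
- exponential random shifts [13];
- scaling by potentials [14];
- region growing with outgoing and incoming balls [15], [16].

### B. Our Contribution

We strengthen the equivalence theorem of [1] to an approximation theorem (Theorem 1). The relaxation describes the joint distribution of the logarithmic powers of a few links at a time.

The central step is a recursive rounding that suppresses the interference between two sets of links. It loses only a factor $1+O(1/w)$ per level, where $w$ is a parameter. A maximum principle then converts approximate bounds on the powers into exact feasibility.

### C. Notations

We write $\mathcal K=\{1,\dots,K\}$, $\mathbf e$ for the all-one vector, and $\rho(\cdot)$ for the spectral radius. Subscripts by sets select subvectors and submatrices. The length of an interval $I$ is $|I|$, and $[s,s']$ is empty if $s'<s$. Logarithms are binary, and implied constants are absolute.

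The input has bit length $L$. We assume $L$ exceeds an absolute constant, since smaller instances can be solved by enumeration. We let $\ell$ be the least power of two that is at least $(\log L)^3$.

## II. Problem Formulation

There are $K$ links with rational gains $g_{kj}\ge0$, $g_{kk}>0$, noise powers $\eta_k>0$, targets $\gamma_k>0$, and budgets $p_k^{\max}>0$. A set $\mathcal S\subseteq\mathcal K$ is *admissible* if some $\mathbf 0\le\mathbf p\le\mathbf p^{\max}$ satisfies

$$\frac{g_{kk}p_k}{\eta_k+\sum_{j\ne k}g_{kj}p_j}\ge\gamma_k,\qquad k\in\mathcal S .$$

Following [1], put $q_k=p_k/p_k^{\max}$ and $c_k=\gamma_k\eta_k/(g_{kk}p_k^{\max})$. Let $\mathbf A$ have unit diagonal and off-diagonal entries $a_{kj}=-\gamma_kg_{kj}p_j^{\max}/(g_{kk}p_k^{\max})$.

By the balancing lemma [1, Lemma 1] and Perron–Frobenius theory, $\mathcal S$ is admissible if and only if

$$\rho(\mathbf I-\mathbf A_{\mathcal{SS}})<1\quad\text{and}\quad \mathbf q(\mathcal S):=\mathbf A_{\mathcal{SS}}^{-1}\mathbf c_{\mathcal S}\le\mathbf e. \tag{1}$$

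We extend $\mathbf q(\mathcal S)$ by zeros. It is the smallest allocation that supports $\mathcal S$, and it can only decrease when links are removed.

Let $\kappa^*$ be the minimum of $K-|\mathcal S|$ over admissible sets. Let $P^*$ be the least total power of a maximum admissible set. Theorem 1 of [1] states that, for $0<\alpha<1/\mathbf e^T\mathbf p^{\max}$, every solution $\mathbf q^*$ of

$$\min_{\mathbf 0\le\mathbf q\le\mathbf e}\ \|\mathbf A\mathbf q-\mathbf c\|_0+\alpha(\mathbf p^{\max})^T\mathbf q \tag{2}$$

satisfies $\|\mathbf A\mathbf q^*-\mathbf c\|_0=\kappa^*$ and $(\mathbf p^{\max})^T\mathbf q^*=P^*$.

## III. A Lifted Linear Programming Deflation Algorithm

### A. Approximation Guarantee

**Theorem 1:** Let $w$ be an integer with $\ell\le w\le L$. There is a randomized algorithm that runs in time $L^{O(\log L/\log w)}$ and returns an admissible set $\mathcal S$. With probability at least $1-1/L$,

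$$K-|\mathcal S|\le O(w^{120})\,\kappa^*\qquad\text{and}\qquad(\mathbf p^{\max})^T\mathbf q(\mathcal S)\le P^*.$$

In particular, $\mathbf q(\mathcal S)$ is then an $O(w^{120})$-approximate solution of (2).

The choice $w=\ell$ gives ratio $(\log L)^{O(1)}$ in time $L^{O(\log L/\log\log L)}$. The choice $w=\max\{\ell,\lceil L^{\epsilon/120}\rceil\}$, for fixed $\epsilon\in(0,1)$, gives ratio $O_\epsilon(L^\epsilon)$ in polynomial time. Theorem 1 follows from a version with prescribed budgets.

**Theorem 2:** Let $w$ be as above. Let $\kappa\in\{1,\dots,K\}$, and let $\bar P>0$ be a rational with $L^{O(1)}$ bits. There is a randomized algorithm, running in time $L^{O(\log L/\log w)}$, that either reports failure or returns an admissible set that omits $O(w^{60})\kappa$ links and needs total power at most $\bar P$. If some admissible set $\mathcal S^*$ omits at most $\kappa$ links and needs total power at most $\bar P$, the probability of failure is at most $2^{-\ell/2}$.

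Both theorems are proved in Appendix E. Until then we fix $\kappa$, $\bar P$, and $\mathcal S^*$. The set $\mathcal S^*$ is used only in the analysis.

### B. Linear Programming Relaxation

Add an auxiliary link $0$ that represents the noise, and put $\mathcal V=\{0\}\cup\mathcal K$ and $n=K+1$. Define $\mathbf F\ge\mathbf 0$ on $\mathcal V$ by $F_{kj}=-a_{kj}$ for distinct $k,j\in\mathcal K$ and $F_{k0}=c_k$. All other entries are zero.

The $K$ power budgets and the total power bound have the form $\mathbf b^T\mathbf q\le1$ with $\mathbf b\ge\mathbf 0$. Whenever it is defined, $\mathbf b^T\mathbf q(\mathcal S)$ has $L^{O(1)}$ bits. After dividing each $\mathbf b$ by $1+2^{-L^{O(1)}}$, we may therefore write these constraints equivalently as $\mathbf b^T\mathbf q(\mathcal S)<1$. Let $\mathbf F^{\mathbf b}$ be $\mathbf F$ with row $0$ replaced by $(0,\mathbf b^T)$.

For a matrix $\mathbf G\ge\mathbf 0$, the weight of a walk is the product of the entries along it. Let $T_G(u,v)$ be the total weight of the walks from $u$ that end at their first visit to $v$, with $T_G(v,v)=1$.

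If $\boldsymbol\pi>\mathbf 0$ and $\mathbf G\boldsymbol\pi\le\boldsymbol\pi$, the numbers $G_{ij}\pi_j/\pi_i$ are the transition probabilities of a Markov chain with killing. Its hitting probabilities are

$$P(u,v)=T_G(u,v)\,\pi_v/\pi_u\le1. \tag{3}$$

If $\rho(\mathbf G)<1$, then $T_G(\cdot,v)$ is a positive multiple of a column of $(\mathbf I-\mathbf G)^{-1}$. Hence $\mathbf G\,T_G(\cdot,v)\le T_G(\cdot,v)$.

Choose an integer $N=L^{O(1)}$ with $N\ge\max\{n,6\}$ and all $c_k\ge2^{-N}$. We also require $T_G\le2^N$ whenever $\rho(\mathbf G)<1$ and $\mathbf G$ arises from $\mathbf F$ by deleting links and zeroing rows. This is possible by Cramer's rule. Put

$$H=w^9,\qquad r_0=\min\{r:(H/3)^r\ge N^3\}=O(\log L/\log w).$$

Each $v\in\mathcal V$ has a label $(d_v,y_v)\in\{0,1\}\times\{-N,\dots,0\}$, and the label of $0$ is $(0,0)$. The relaxation has one probability distribution on the labels of each set of at most $2r_0+2$ links. These distributions must agree on intersections and satisfy

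$$\sum_v\mathbb E[d_v]\le\kappa. \tag{4}$$

Here $\mathbb E$ and $\Pr$ refer to these local distributions. This is an LP of size $L^{O(r_0)}$. We set $\nu_v=\mathbb E[d_v]+1/n$ and $\nu(\mathcal U)=\sum_{v\in\mathcal U}\nu_v$, so that $\nu(\mathcal V)\le2\kappa$.

Let $h_0=1$ and $h_v=q_v(\mathcal S^*)$ for $v\in\mathcal S^*$. The *reference point* of the LP gives label $(0,\lfloor\log h_v\rfloor)$ to each $v\in\mathcal S^*$ and label $(1,0)$ to the other links of $\mathcal K$.

On $\mathcal S^*\cup\{0\}$ we have $\mathbf F^{\mathbf b}\mathbf h\le\mathbf h$, with strict inequality in row $0$, and every other row has a positive entry in column $0$. So this restriction of $\mathbf F^{\mathbf b}$ has spectral radius below one. By (3), its first-passage weights are at most $h_u/h_v$.

A *weighting* is a functional $\mu[\xi]=\mathbb E[\omega\xi]$ with $\mu[1]\le1$, where $\omega\ge0$ depends only on the labels of a few links called *anchors*. We identify events with their indicators. A *cut* is an inequality

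$$\sum_{j\in\mathcal J}\mu[d_j]\ \ge\ \mu[y_v-y_u\ge x]. \tag{5}$$

With $\omega$ fixed, it is linear in the LP variables. A cut is *correct* if the reference point satisfies it.

### C. Random Link Removal

Fix a point of the LP. Let $\mathcal U\subseteq\mathcal V$, $0<\zeta\le\mu[1]$, and $\Gamma\ge1$. The operation $\mathrm{Remove}(\mathcal U,\mu,\zeta,\Gamma)$ removes each $v\in\mathcal U$ independently with probability $\min\{1,2\Gamma\mu[d_v]/\zeta\}$.

Removed links disappear from all sets and matrices. Thus upper bounds on walk weights survive later removals. Link $0$ is never removed.

Let $m(u,v)$ be the largest integer $x$ with $\mu[y_v-y_u\ge x]\ge\zeta$. Before the operation, fix a matrix $\mathbf G$ on $\mathcal U$ with $\mathbf 0\le\mathbf G\le\mathbf F^{\mathbf b}$ for some $\mathbf b$. Optionally, also fix $\boldsymbol\pi>\mathbf 0$ with $\mathbf G\boldsymbol\pi\le\boldsymbol\pi$.

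A *witness* consists of a surviving link $u$ and a vector $\boldsymbol\phi\ge\mathbf 0$ on the surviving links of $\mathcal U$, such that $\phi_u=2^\ell$ and, for all $v$,

$$\phi_v\le\max\{2^{m(u,v)},(\mathbf G\boldsymbol\phi)_v\},\qquad \phi_v\le2^\Gamma\max\{2^{m(u,v)},\pi_v/\pi_u\}. \tag{6}$$

The term $\pi_v/\pi_u$ is omitted if no $\boldsymbol\pi$ was fixed.

**Lemma 1 (Maximum Principle):** A randomized polynomial-time procedure turns any witness into a cut violated by the current LP point. The witness may depend on the outcome of Remove. The probability, over Remove and the procedure together, that an incorrect cut is produced is at most $2n^22^{-\ell}$.

We say that a procedure *ensures* a property if it either establishes the property or finds a witness. In the second case the whole rounding stops and returns the cut.

A *frame* is a triple $(\mathcal U,\mathbf G,\boldsymbol\pi)$ with $\mathbf 0\le\mathbf G\le\mathbf F_{\mathcal{UU}}$, $\rho(\mathbf G)<1$, $\boldsymbol\pi>\mathbf 0$, and $\mathbf G\boldsymbol\pi\le\boldsymbol\pi$. In a frame we put $s_v=y_v-\lfloor\log\pi_v\rfloor$. We write $P_{\mathcal Z}(u,v)$ for the hitting probability (3) when the chain is killed on leaving $\mathcal Z\subseteq\mathcal U$.

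**Lemma 2:** In a frame, let $x>0$ and $\Gamma\ge\ell$. Then $\mathrm{Remove}(\mathcal U,\mu,\zeta,\Gamma)$ ensures the following for every pair with $\mu[s_v-s_u\ge x]\ge\zeta$.

(a) $P_{\mathcal U}(u,v)\le2^\ell\max\{2^{-\Gamma},2^{1-x}\}$.

(b) The chain started at $u$ makes its first visit to $v$ by the step $u\to v$ with probability at most $2^{\ell+1-x}$.

Lemmas 1 and 2 are proved in Appendix A.

### D. Suppressing Interference Between Two Sets of Links

Lemma 2 reduces a hitting probability to about $2^{-\Gamma}$ at a cost proportional to $\Gamma$. When the powers have a wide range, $\Gamma$ can be polynomial in $L$. The next lemma removes this dependence.

**Lemma 3:** Let $(\mathcal U,\mathbf G,\boldsymbol\pi)$ be a frame and let $0\le r\le r_0$. Let the weighting $\mu$ and an interval $I$ be determined by the labels of at most $2(r_0-r)$ anchors. Let $\Gamma\ge1$ and $X=10w^{28}\Gamma$. Suppose that $\mathcal A,\mathcal B\subseteq\mathcal U$ satisfy

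$$\mu\big[\min\{X,\,|I\cap[s_u,s_v]|\}\big]\ge X/H^2,\qquad (u,v)\in\mathcal A\times\mathcal B. \tag{7}$$

Then a randomized procedure ensures $P_{\mathcal U}(u,v)\le2^{r\ell-\Gamma}$ on $\mathcal A\times\mathcal B$. It removes only links of $\mathcal U$, and removes each $v$ with probability at most

$$O(w^{30})\,\mu[d_v]+X(3/H)^r. \tag{8}$$

The proof is in Appendix B. Iterating the lemma gives the following, with $\beta=80w^{30}$.

**Proposition 1:** Let $\mathbf G$ arise from $\mathbf F_{\mathcal{UU}}$ by zeroing some rows, with $\rho(\mathbf G)<1$. Let $\mathcal A,\mathcal B\subseteq\mathcal U$ be disjoint. Let the integers $f_v\in[-10N,10N]$ satisfy

$$\Pr[y_v-y_u\ge f_v-f_u]\ge H^{-2},\qquad(u,v)\in\mathcal A\times\mathcal B.$$

Then we can ensure $T_G(u,v)\le2^{\beta+f_u-f_v}$ on $\mathcal A\times\mathcal B$ with $O(w^{59})\nu(\mathcal U)$ expected removals.

**Proposition 2:** With $O(w^{60})\kappa$ expected removals, we can ensure that the surviving set $\mathcal S\subseteq\mathcal K$ has $\rho(\mathbf F_{\mathcal{SS}})<1$.

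These propositions are proved in Appendices C and D.

### E. The Deflation Algorithm

> **Lifted Linear Programming Deflation**
>
> **Step 1.** Relaxation: Obtain the next point of the LP, with all cuts found so far, from the ellipsoid method. Set $\mathcal S=\mathcal K$.
>
> **Step 2.** Admission control: Apply Proposition 2.
>
> **Step 3.** Coarse power control: Let $f_v$ be the largest integer with $\Pr[y_v\ge f_v]\ge1/2$. Apply Proposition 1 to $\mathbf F$ on $\mathcal S\cup\{0\}$, with $\mathcal A=\mathcal S$ and $\mathcal B=\{0\}$.
>
> **Step 4.** Exact power control: Apply $\mathrm{Remove}(\mathcal S\cup\{0\},\mathbb E,1/2,\beta+\ell)$ and check all constraints $\mathbf b^T\mathbf q(\mathcal S)<1$.
>
> **Step 5.** If Steps 2–4 produced a cut, add it and go to Step 1. If they removed more than twice the bound on the expected number of removals, restore all links and repeat them, for at most $\ell$ attempts. Otherwise return $\mathcal S$.

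The algorithm reports failure if the ellipsoid method declares emptiness or the attempts are exhausted.

## IV. Conclusions

The ℓ₀ formulation of joint power and admission control admits a polylogarithmic approximation in randomized quasi-polynomial time, for arbitrary gains and with exact targets and budgets. We have not optimized the exponents, and the algorithm is of theoretical rather than practical interest. We do not prove a polylogarithmic ratio in polynomial time.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $z(\mathcal J)=\sum_{j\in\mathcal J}\mu[d_j]$. Every survivor $j$ has $\mu[d_j]<\zeta/2$. A fixed set with $z(\mathcal J)\ge\zeta/2$ survives entirely with probability at most $2^{-\Gamma}$.

Run a random walk from $u$, and let $\mathcal J$ be the set of links visited so far. At link $v$, stop if $\phi_v\le2^{m(u,v)}$ or $z(\mathcal J)\ge\zeta/2$. Otherwise move to $j$ with probability

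$$G_{vj}\phi_j/(\mathbf G\boldsymbol\phi)_v\le G_{vj}\phi_j/\phi_v,$$

where the inequality is the first condition in (6).

Only the order of first visits matters. The law of the next new link, including the event that there is none, is found by linear algebra. So the walk can be simulated in polynomial time.

Suppose the walk stays in $\mathcal J$ forever. Then its transition matrix on $\mathcal J$ has spectral radius one, so $\rho(\mathbf G_{\mathcal{JJ}})\ge1$. Hence $\mathcal J\not\subseteq\mathcal S^*\cup\{0\}$. Return the cut $z(\mathcal J)\ge\mu[1]$, which is (5) with $v=u$ and $x=0$. It is correct, and it is violated because $z(\mathcal J)<\zeta/2$.

Suppose instead that the walk stops at $v$. It does so at its first visit to $v$, and $z(\mathcal J)<\zeta$. Return (5) with $x=m(u,v)$, which is violated.

Fix a walk $\sigma$ from $u$ to $v$, with weight $G(\sigma)$. Given the witness, it is produced with probability at most $G(\sigma)\phi_v2^{-\ell}$. There are two cases.

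- If $z(\mathcal J)<\zeta/2$, producing $\sigma$ requires $\phi_v\le2^{m(u,v)}$.
- Otherwise $\sigma$ survives Remove with probability at most $2^{-\Gamma}$, and the second condition in (6) bounds $\phi_v$.

In both cases the overall probability of producing $\sigma$ is at most

$$2^{-\ell}G(\sigma)\max\{2^{m(u,v)},\pi_v/\pi_u\}.$$

The cut is incorrect only if $\sigma$ lies in $\mathcal S^*\cup\{0\}$ and $h_v/h_u>2^{m(u,v)-1}$. The total weight of such walks is at most $h_u/h_v<2^{1-m(u,v)}$. By (3), it is also at most $\pi_u/\pi_v$ when $\boldsymbol\pi$ is given. Summing over $\sigma$ and then over $(u,v)$ proves the lemma. ∎

*Proof of Lemma 2.* The hypothesis gives $2^{m(u,v)}\ge2^{x-1}\pi_v/\pi_u$. The quantities in (a) and (b) can be computed, so it suffices to build a witness when one of the bounds fails.

If (a) fails, put
$$\phi_j=2^\ell\,\frac{\pi_j}{\pi_u}\,\frac{P_{\mathcal U}(j,v)}{P_{\mathcal U}(u,v)}.$$
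Then $\phi_j=(\mathbf G\boldsymbol\phi)_j$ for $j\ne v$. Also $\phi_j\le\min\{2^\Gamma,2^{x-1}\}\pi_j/\pi_u$ for all $j$. Hence (6) holds.

If (b) fails, let $R(j)$ be the probability, starting from $j\neq v$, that the first visit to $v$ uses the step $u\to v$. Put $R(v)=1$ and $\phi_j=2^\ell(\pi_j/\pi_u)R(j)/R(u)$. For $j\ne v$ we have $R(j)\le R(u)$ and $\phi_j\le(\mathbf G\boldsymbol\phi)_j$. Moreover $\phi_v\le2^{m(u,v)}$. Again (6) holds. ∎

## Appendix B: Proof of Lemma 3

We first prove a combinatorial lemma about finitely many real functions $f_i$ on a finite set. We use three terms.

- A sequence of points is *slow* if each $f_i$ increases by at most $1$ at each step.
- It *crosses* $(f,\tau,h)$ if $f\le\tau$ at its first point and $f\ge\tau+h$ at its last.
- A point $v$ is *interior* to a set $\mathcal Z$ if $\mathcal Z$ contains every $v'$ with $|f_i(v')-f_i(v)|\le1$ for all $i$.

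Subsequences are always contiguous.

**Lemma 4:**

(i) Let $\theta\in\{w^{10},w^7\}$ and $h=\theta/w^3$, and let at most $n$ functions be given. We can sample sets $\mathcal Z_i\subseteq\{f_i\le\theta\}$ and levels $\tau_i$ with the following properties. Each point lies in at most $(1+O(1/w))h/\theta$ sets in expectation. Every slow sequence crossing $(\min_if_i,0,\theta)$ has a subsequence that crosses some $(f_i,\tau_i,h)$ and consists of interior points of $\mathcal Z_i$.

(ii) Let $\theta=w^4$ and $h=w+1$, and let two functions be given. For $j=1,2$ we can sample disjoint sets $(\mathcal Z_{j,i})_i$ and levels $\tau_{j,i}$ with the following properties. For each $j$, a given point lies in $\bigcup_i\mathcal Z_{j,i}$ with probability at most $(1+O(1/w))h/\theta$. Every slow sequence crossing $(f_1+f_2,0,\theta)$ has a subsequence that crosses some $(f_j,\tau_{j,i},h)$ and consists of interior points of $\mathcal Z_{j,i}$.

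*Proof.* Suppose a sequence crosses $(f,\tau,h)$ and $f$ increases by at most $1$ per step. To *trim* it, keep the part from its last point with $f\le\tau$ to the next point with $f\ge\tau+h$. The trimmed sequence still crosses, and $\tau-1<f<\tau+h+1$ on it. Minima and maxima of shifted $f_i$ also increase by at most $1$ per step.

(i) Put $\lambda=h+4$. Take independent geometric variables $J_i$, where $J_i\ge j$ has probability $(1-1/w)^j$. Let $o_i=\lambda\min\{J_i,w\ell\}$, so that $o_i\le2\theta/w$. Put $f=\min_i(f_i-o_i)$, and choose an integer $\tau$ uniformly in $[0,\theta-3\theta/w]$. Define

$$\tau_i=\tau+o_i,\qquad\mathcal Z_i=\{f\ge\tau-2,\ \ f_i-o_i\le\tau+h+2\}.$$

Then $f_i\le\theta$ on $\mathcal Z_i$.

The given sequence crosses $(f,\tau,h)$. Trim it, and let $i$ attain the minimum at the new first point. The result crosses $(f_i-o_i,\tau,h)$, so trim it again. All remaining points are interior to $\mathcal Z_i$.

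Now fix $v$ and the offsets. Then $v\in\mathcal Z_i$ for at most $h+5$ values of $\tau$, and only if $f_i(v)-o_i\le f(v)+\lambda$. It remains to show that the expected number of such indices $i$ is $1+O(1/w)$.

Ignore the truncation of the $J_i$ for the moment, and condition on all $J_j$ with $j\ne i$. The event that $i$ is within $\lambda$ of the minimum has the form $J_i\ge t-1$. The event that $i$ beats every other index by at least $\lambda$ is then $J_i\ge t+1$. The first event is at most $(1-1/w)^{-2}$ times as likely as the second. Events of the second kind are disjoint for different $i$. So the expected number is at most $(1-1/w)^{-2}$. Truncation adds at most $n^2e^{-\ell}\le1/w$.

(ii) Put $p=w^3$. Choose independent uniform integers $o\in[0,p-1]$ and $\tau\in[p,\theta-2h]$. For $i\in\mathbb Z$ let

$$\tau_{1,i}=o+ip,\qquad\tau_{2,i}=\tau-\tau_{1,i},\qquad M_i=\max_j(f_j-\tau_{j,i}).$$

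With $j'=3-j$, define

$$\mathcal Z_{j,i}=\{-2\le f_j-\tau_{j,i}\le h+2,\ \ -p-2\le f_{j'}-\tau_{j',i}\le h+2\}.$$

For fixed $j$ these sets are disjoint, since $h+4<p$.

At the first point of the sequence, some $\tau_{1,i}$ lies in $[f_1,f_1+p)$, and then $M_i\le0$. At the last point, every $M_i\ge(\theta-\tau)/2\ge h$. Trim three times:

1. for $(\min_iM_i,0,h)$;
2. for $(M_i,0,h)$, where $M_i\le0$ at the current first point;
3. for $(f_j,\tau_{j,i},h)$, where $j$ attains $M_i$ at the current last point.

On the result, $-1<f_j-\tau_{j,i}<h+1$ and $f_{j'}-\tau_{j',i}<h+1$. Let $i'=i\pm1$ be the index with $\tau_{j,i'}=\tau_{j,i}+p$. We have $M_{i'}>-1$ and $f_j-\tau_{j,i'}<-1$. Therefore $f_{j'}-\tau_{j',i}>-p-1$, and all points are interior to $\mathcal Z_{j,i}$.

Finally, $\tau_{j,0}\bmod p$ is uniform and independent of $\tau$. The first condition defining $\mathcal Z_{j,i}$ therefore holds for some $i$ with probability at most $(h+5)/p$. Given this, the second condition holds with probability at most $(p+h+5)/(\theta-p-2h)$. The product is $(1+O(1/w))h/\theta$. ∎

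*Proof of Lemma 3.* We use induction on $r$, and assume that $\mathcal A$ and $\mathcal B$ are nonempty. Put

$$\varepsilon=10\Gamma=X/w^{28},\qquad\theta=X/H^2=w^{10}\varepsilon,\qquad D(u,v)=\mu[\min\{X,|[s_u,s_v]|\}].$$

Since $\mu[1]\le1$, for every $x>0$ we have

$$D(u,v)\ge x\ \Longrightarrow\ \mu[s_v-s_u\ge x/2]\ge x/(2X). \tag{9}$$

**Base cases.** Suppose $r=0$ or $\Gamma\le w^{12}$. Apply $\mathrm{Remove}(\mathcal U,\mu,\theta/(2X),\Gamma+\ell)$. By (7), (9), and Lemma 2(a), this ensures $P_{\mathcal U}\le2^{-\Gamma}$ on $\mathcal A\times\mathcal B$.

If $\Gamma\le w^{12}$, link $v$ is removed with probability at most $8w^{30}\mu[d_v]$. If $r=0$, the bound (8) is trivial because $X\ge1$. From now on, $r\ge1$ and $\Gamma>w^{12}$.

**Eliminating large steps.** Call $(u,v)$ *steep* if $D(u,v)>\varepsilon$. Apply $\mathrm{Remove}(\mathcal U,\mu,\varepsilon/(2X),2\ell)$, which removes $v$ with probability at most $8w^{29}\mu[d_v]$. By (9) and Lemma 2(a),

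$$P_{\mathcal U}(u,v)\le2^{-\ell}\quad\text{for steep }(u,v). \tag{10}$$

Starting from $u$, the next visit to $v$ uses the steep step $u\to v$ with probability at most $2^{\ell+1-5\Gamma}$, by Lemma 2(b). It occurs in another way with probability at most $1/2$, by (10). So this step is ever taken with probability at most $2^{\ell+2-5\Gamma}$. Summing over pairs, the chain takes some steep step with probability at most $2^{-\Gamma}$.

**Choosing slabs.** For $a\in\mathcal A$, let $I_a$ be the initial part of $I\cap[s_a,\infty)$, cut off at length $X$. For another link $a'$, let $I_{aa'}=I_a\cap(-\infty,s_{a'}]$. Define

$$t_a(v)=\mu\big[|I_a\cap(-\infty,s_v]|\big],\qquad t_{aa'}(v)=\mu\big[|I_{aa'}\cap(-\infty,s_v]|\big].$$

Split $t_{aa'}=t^1_{aa'}+t^2_{aa'}$ according to the event $\mathcal E=\{|I_{aa'}|>X/H\}$ and its complement.

From $u$ to $v$, each of these functions increases by at most $D(u,v)$. So a walk without steep steps is slow for all of them, with $\varepsilon$ as the unit. We apply Lemma 4 three times in this unit, with fresh randomness each time.

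1. We have $t_a(a)=0$, and $t_a\ge\theta$ on $\mathcal B$ by (7). Apply part (i) to $(t_a)_{a\in\mathcal A}$. This gives sets $\mathcal Z_a$ and crossings $(t_a,\tau_a,w^7\varepsilon)$.

2. Fix $a$, and let $a'$ range over $\mathcal Z_a\cap\{t_a\ge\tau_a+w^7\varepsilon\}$. The function $t_a(a')-t_{aa'}(\cdot)$ vanishes at $a'$. It is at least $w^7\varepsilon$ on $\{t_a\le\tau_a\}$, because $t_{aa'}\le t_a$. Apply part (i) to these functions and the reversed walks. In the forward direction, this gives crossings of height $w^4\varepsilon$ for the functions $t_{aa'}$.

3. For each $(a,a')$, apply part (ii) to $t^1_{aa'}$ and $t^2_{aa'}$, shifting one of them by the starting level of the crossing.

A *slab of type $j$* consists of a resulting crossing $(t^j_{aa'},\tau,(w+1)\varepsilon)$ together with the intersection $\mathcal Z$ of the three sets that led to it. At most $2n^3$ slabs are nonempty.

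Call $u$ and $u'$ *neighbors* if neither $(u,u')$ nor $(u',u)$ is steep. By Lemma 4, every walk from $\mathcal A$ to $\mathcal B$ without steep steps has a subwalk that crosses some slab. This subwalk lies in $\mathcal Z$, and so do all neighbors of its points.

For each slab put

$$\mathcal A'=\mathcal Z\cap\{t^j_{aa'}\le\tau\},\qquad\mathcal B'=\mathcal Z\cap\{t^j_{aa'}\ge\tau+(w+1)\varepsilon\}.$$

We now ensure

$$P_{\mathcal Z}(u,v)\le2^{(r-1)\ell-\Gamma},\qquad(u,v)\in\mathcal A'\times\mathcal B'. \tag{11}$$

The recursive calls below use the interval $I_{aa'}$ and the two additional anchors $a,a'$.

**Slabs of type 1.** Since $a'\in\mathcal Z_a$, we have $\mu[|I_{aa'}|]=t_a(a')\le X/H^2$. Hence $\mu[\mathcal E]\le1/H$, and $\mu_1[\xi]=H\mu[\mathbf 1_{\mathcal E}\xi]$ is a weighting.

Condition (7) holds for $\mu_1$ on $\mathcal A'\times\mathcal B'$ with the same $X$, because $H(w+1)\varepsilon\ge\theta$. One recursive call on $\mathcal Z$ gives (11).

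**Slabs of type 2.** Use $\mu_2[\xi]=\mu[(1-\mathbf 1_{\mathcal E})\xi]$ and the scale $X/H$. On the support of $\mu_2$, the interval has length at most $X/H$. The right side of (7) becomes $w\varepsilon$.

Suppose $P_{\mathcal Z}\le2^{-i}$ on $\mathcal A'\times\mathcal B'$ for an integer $0\le i<\Gamma$. Initially $i=0$. Change the frame on $\mathcal Z$ to

$$\pi'_u=\pi_u\Big(2^{-i}+\sum_{v\in\mathcal B'}P_{\mathcal Z}(u,v)\Big).$$

Then $\mathbf G_{\mathcal{ZZ}}\boldsymbol\pi'\le\boldsymbol\pi'$. The ratio $\pi'_u/\pi_u$ lies in $[2^{-i},2n]$. It is at most $2n2^{-i}$ on $\mathcal A'$ and at least $1$ on $\mathcal B'$.

Each $s_u$ thus changes by an amount in $[-\ell,\Gamma]$. So the gap $(w+1)\varepsilon$ shrinks by at most $\Gamma+\ell\le\varepsilon$, and (7) still holds.

A recursive call in the new frame, translated back by (3), gives

$$P_{\mathcal Z}\le2n\,2^{-i}\,2^{(r-1)\ell-\Gamma/H}\quad\text{on }\mathcal A'\times\mathcal B'.$$

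We have $\Gamma/H>w^3$ and $r\ell+1\le w^2$. So $i$ increases by at least $(1-1/w)\Gamma/H$. After $(1+O(1/w))H$ calls, (11) holds.

**Combining the slabs.** Fix a slab and $(u,v)\in\mathcal A'\times\mathcal B'$ such that all neighbors of $u$ lie in $\mathcal Z$. Let $R$ be the probability that the chain on $\mathcal U$, started at $u$, contains a subwalk from $u$ to $v$ inside $\mathcal Z$.

For this to happen, either the chain reaches $v$ before leaving $\mathcal Z$, or it visits a non-neighbor of $u$ and later returns to $u$. By (10), the second event has probability at most $n2^{-\ell}\le1/2$. The strong Markov property gives $R\le P_{\mathcal Z}(u,v)+R/2$, so $R\le2P_{\mathcal Z}(u,v)$. The same bound then holds from any starting point.

A union bound over slabs and pairs now gives, on $\mathcal A\times\mathcal B$,

$$P_{\mathcal U}\le2^{-\Gamma}+4n^5\,2^{(r-1)\ell-\Gamma}\le2^{r\ell-\Gamma}.$$

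**Counting removals.** Write the inductive bound (8) as $C_{r-1}\mu[d_v]+X(3/H)^{r-1}$. Fix $(a,a')$ and the outcomes of the first two applications of Lemma 4, and suppose that $v$ lies in both resulting sets.

For each type, $v$ lies in a slab of that type with probability $(1+O(1/w))w^{-3}$ at most. A slab of type 1 makes one call at scale $X$. A slab of type 2 makes $(1+O(1/w))H$ calls at scale $X/H$. The key identity is

$$\mu_1[d_v]+H\mu_2[d_v]=H\mu[d_v].$$

So the pair $(a,a')$ contributes at most

$$(1+O(1/w))\,w^{-3}\big(H\,C_{r-1}\,\mu[d_v]+2X(3/H)^{r-1}\big).$$

The expected number of pairs whose two sets contain $v$ is at most $(1+O(1/w))w^{-6}$. Since $H=w^9$, the bound (8) holds at level $r$ with

$$C_r=(1+O(1/w))\,C_{r-1}+8w^{29},\qquad C_0=8w^{30}.$$

As $r_0\le w$, we obtain $C_r=O(w^{30})$. At no point were more than $2r_0+2$ labels considered jointly. ∎

## Appendix C: Proof of Proposition 1

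We may assume that some pair in $\mathcal A\times\mathcal B$ has $T_G>0$. Let $\Lambda$ be the least integer with $T_G(u,v)\le2^{\Lambda+f_u-f_v}$ on $\mathcal A\times\mathcal B$. Then $\Lambda\le21N$.

Suppose $\Lambda>\beta$. Put

$$\boldsymbol\pi=\sum_{v\in\mathcal B}2^{f_v}T_G(\cdot,v)+\epsilon_0(\mathbf I-\mathbf G)^{-1}\mathbf e,$$

with $\epsilon_0>0$ so small that $\pi_u\le2n2^{\Lambda+f_u}$ on $\mathcal A$. This defines a frame, and $\pi_v\ge2^{f_v}$ on $\mathcal B$. Let

$$\mathcal A'=\{u\in\mathcal A:\pi_u\ge2^{f_u+2\Lambda/3}\},\qquad\mathcal B'=\{v\in\mathcal B:\pi_v\le2^{f_v+\Lambda/3}\}.$$

For pairs outside $\mathcal A'\times\mathcal B'$, (3) already gives $T_G(u,v)\le2n2^{2\Lambda/3+f_u-f_v}$.

For pairs in $\mathcal A'\times\mathcal B'$, the event $y_v-y_u\ge f_v-f_u$ implies $s_v-s_u\ge\Lambda/3-1\ge\Lambda/4$. So Lemma 3 applies with

$$\mu=\mathbb E,\qquad I=\mathbb R,\qquad r=r_0,\qquad X=\Lambda/4,\qquad\Gamma=\Lambda/(40w^{28}).$$

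By (3), it ensures $T_G(u,v)\le2n2^{\Lambda+r_0\ell-\Gamma+f_u-f_v}$ for these pairs. Since $X(3/H)^{r_0}\le6N/N^3\le1/n$, it makes $O(w^{30})\nu(\mathcal U)$ removals in expectation.

We have $\Gamma>2w^2\ge2(r_0+1)\ell$. So $\Lambda$ decreases by at least $\Gamma/2=\Lambda/(80w^{28})$. After $O(w^{28}\log N)=O(w^{29})$ rounds, $\Lambda\le\beta$. ∎

## Appendix D: Proof of Proposition 2

Call $\mathcal W\subseteq\mathcal K$ *stable* if $\mathbf F$, restricted to the surviving links of $\mathcal W$, has spectral radius below one. An unstable set carries a nonzero vector $\boldsymbol\phi\ge\mathbf 0$ with $\boldsymbol\phi\le\mathbf F\boldsymbol\phi$ on it. Such a vector can be found by linear programming.

Put $\delta=\ell^{-2}$, $\zeta_0=\delta/100$, and $X_0=16\beta/\delta$. For a power of two $X$, call $\mathcal W$ *$X$-flat* if there are a link $a\in\mathcal V$ and integers $f^0_v$ with

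$$\Pr[|y_v-y_a-f^0_v|>X]\le\zeta_0,\qquad v\in\mathcal W.$$

Necessarily $|f_v^0|\le N+X$. The set $\mathcal K$ is $X$-flat for some $X\le2N$: take $a=0$ and $f^0=0$.

**Small scales.** Let $\mathcal W$ be $X$-flat with $X<X_0$. Apply $\mathrm{Remove}(\mathcal W,\mathbb E,1/2,2X+\ell)$. Flatness gives $m(u,v)\ge f^0_v-f^0_u-2X$.

If $\mathcal W$ remains unstable, take $\boldsymbol\phi$ as above. Choose $u$ to maximize $\phi_u2^{-f^0_u}$, and scale so that $\phi_u=2^\ell$. Then $\phi_v\le2^{\ell+2X}2^{m(u,v)}$, so this is a witness. Thus we ensure stability with $O(w^{32})\nu(\mathcal W)$ expected removals.

**A directed distance.** Now let $X\ge X_0$, and put $\Delta=\delta X/4$. This is an integer, and $\Delta\ge4\beta$. Let $Y_v$ be $y_v-y_a-f_v^0$ clipped to $[-X,X]$, and put $f_v=f_v^0+\lfloor\mathbb E[Y_v]\rfloor$.

For $u,v\in\mathcal W$, the variable $Y_v-Y_u-\mathbb E[Y_v-Y_u]$ has mean zero and is at most $4X$. Hence it is at least $-(\Delta-1)$ with probability at least $(\Delta-1)/(4X+\Delta-1)\ge\delta/25$. Clipping affects $u$ or $v$ with probability at most $\delta/50$. Therefore

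$$\Pr[y_v-y_u\ge f_v-f_u-\Delta]\ge\delta/50\ge H^{-2},\qquad u,v\in\mathcal W. \tag{12}$$

Put $\xi_v=y_v-f_v$ and define

$$\operatorname{dist}(u,v)=\min\{t\ge0:\Pr[\xi_v-\xi_u>tX/2]\le t\zeta_0/2\}.$$

A union bound on three labels gives the triangle inequality. If $\operatorname{dist}(u,v)>\delta$, then

$$\Pr[y_v-y_u\ge f_v-f_u+2\Delta]\ge\delta\zeta_0/2\ge H^{-2}. \tag{13}$$

Also, for any $b\in\mathcal W$, the set of $v$ with $\operatorname{dist}(b,v)\le1$ and $\operatorname{dist}(v,b)\le1$ is $X/2$-flat.

**Merging two stable sets.** A *split* of $\mathcal W$ is a pair $\mathcal A,\mathcal B\subseteq\mathcal W$ with $\operatorname{dist}>\delta$ on $\mathcal A\times\mathcal B$. Its children are $\mathcal W\setminus\mathcal A$ and $\mathcal W\setminus\mathcal B$.

Suppose both children are stable. Let $\mathbf G_1$ and $\mathbf G_2$ be $\mathbf F_{\mathcal{WW}}$ with the rows of $\mathcal B$ and of $\mathcal A$ zeroed, respectively. Both have spectral radius below one.

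Apply Proposition 1 to $\mathbf G_1$ using (13). Apply it also to $\mathbf G_2$, with the roles of $\mathcal A$ and $\mathcal B$ exchanged, using (12). In each case the shift by $2\Delta$ or $-\Delta$ is absorbed into $f$ on the target set. For $u\in\mathcal A$ and $v\in\mathcal B$ this ensures

$$T_{G_1}(u,v)\le2^{\beta+f_u-f_v-2\Delta},\qquad T_{G_2}(v,u)\le2^{\beta+f_v-f_u+\Delta}.$$

Let $\mathbf 0\le\boldsymbol\phi\le\mathbf F_{\mathcal{WW}}\boldsymbol\phi$. Since $\rho(\mathbf G_1)<1$, iterating this inequality outside $\mathcal B$ gives

$$\phi_j\le\sum_{v\in\mathcal B}T_{G_1}(j,v)\phi_v,\qquad j\in\mathcal W.$$

The analogous bound holds for $\mathbf G_2$ and $\mathcal A$.

Let $M_{\mathcal A}$ and $M_{\mathcal B}$ be the maxima of $\phi_j2^{-f_j}$ on the two sets, taken as zero for an empty set. Then

$$M_{\mathcal A}\le n2^{\beta-2\Delta}M_{\mathcal B},\qquad M_{\mathcal B}\le n2^{\beta+\Delta}M_{\mathcal A}.$$

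Since $n^22^{2\beta-\Delta}<1$, both maxima vanish, and so $\boldsymbol\phi=\mathbf 0$. Thus we ensure that $\mathcal W$ is stable with $O(w^{59})\nu(\mathcal W)$ expected removals.

**Finding splits.** Call $\nu$ the volume. We construct splits whose overlap $\mathcal W\setminus(\mathcal A\cup\mathcal B)$ has volume at most $\nu(\mathcal W)/\ell$. Let

$$\mathrm{Out}(b,t)=\{v\in\mathcal W:\operatorname{dist}(b,v)\le t\},\qquad\mathrm{In}(b,t)=\{v\in\mathcal W:\operatorname{dist}(v,b)\le t\}.$$

*Case 1: for some $b$, both balls of radius $1/2$ have more than half the volume.* Split with $\mathcal A=\mathrm{Out}(b,t)$ and $\mathcal B=\mathcal W\setminus\mathrm{Out}(b,t+\delta)$. Among the $\ell^2/2$ values $t=1/2,1/2+\delta,\dots,1-\delta$, some value gives a small enough overlap.

Split the child $\mathrm{Out}(b,t+\delta)$ in the same way, using the same distance, incoming balls, and the opposite orientation. Two of the three resulting sets have less than half the volume. The third is $X/2$-flat.

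*Case 2: every $b$ has a ball of radius $1/2$ with at most half the volume.* By symmetry, assume that the links whose outgoing ball has this property make up at least half the volume.

Start with $\mathcal A=\emptyset$. While $\nu(\mathcal A)<\nu(\mathcal W)/4$, take such a link $b\notin\mathcal A$. Choose $t\in\{0,\delta,\dots,1/2-\delta\}$ with

$$\nu(\mathrm{Out}(b,t+\delta)\setminus\mathcal A)\le(1+1/\ell)\,\nu(\mathrm{Out}(b,t)\setminus\mathcal A).$$

Such a $t$ exists because $\nu_b\ge1/n$ and $(1+1/\ell)^{\ell^2/2}>n\nu(\mathcal W)$. Add $\mathrm{Out}(b,t)$ to $\mathcal A$.

At the end, let $\mathcal B$ be the complement of the union of the enlarged balls $\mathrm{Out}(b,t+\delta)$. This is a split with overlap at most $\nu(\mathcal A)/\ell$. The volume of $\mathcal A$ is between $1/4$ and $3/4$ of the total. So each child has at most $4/5$ of the volume.

**The recursion.** Starting from $\mathcal K$, split until each set is empty or has $X<X_0$. This construction depends only on the LP point.

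Within two splits, either the volume falls by a factor $4/5$ or $X$ is halved. Hence the tree has depth $O(\log L)\le\ell$. The total volume at each depth is at most $(1+1/\ell)^\ell\nu(\mathcal K)\le6\kappa$. In particular, the tree has polynomially many nonempty nodes.

Make the leaves stable and merge upward. The expected number of removals is $O(w^{59})\cdot O(\ell\kappa)=O(w^{60})\kappa$. ∎

## Appendix E: Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Consider one attempt at Steps 2–4. After Step 2 we have $\rho(\mathbf F_{\mathcal{SS}})<1$, and $q_v(\mathcal S)=T_F(v,0)$ on $\mathcal S\cup\{0\}$.

In Step 3 we have $f_0=0$ and $\Pr[y_v\le f_v]>1/2$. So Proposition 1 applies and ensures $q_v(\mathcal S)\le2^{\beta+f_v}$.

In Step 4 we have $m(0,v)=f_v$. Suppose that $\mathbf b^T\mathbf q(\mathcal S)\ge1$ for some $\mathbf b$ after this step. Take $u=0$, $\phi_0=2^\ell$, and $\phi_v=2^\ell q_v(\mathcal S)$. Then

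$$\boldsymbol\phi\le\mathbf F^{\mathbf b}\boldsymbol\phi,\qquad\phi_v\le2^{\beta+\ell}2^{m(0,v)},$$

so this is a witness for $\mathbf F^{\mathbf b}$.

By (1), each attempt therefore returns either a violated cut or an admissible set of total power at most $\bar P$. At every LP point, the expected number of removals is $O(w^{60})\kappa$. By Markov's inequality, all $\ell$ attempts at one point are discarded with probability at most $2^{-\ell}$.

A call of Lemma 3 makes $O(n^3H)$ recursive calls, and the recursion has depth $r_0$. Each change of frame adds $L^{O(1)}$ bits. So an attempt takes time polynomial in $L^{r_0}$ and in the length of the LP point. Every cut has encoding length $L^{O(r_0)}$. Rational probabilities can be sampled with negligible error within this time.

Let $\mathcal P$ be the polyhedron defined by the LP constraints and all correct cuts of this encoding length. It contains the reference point.

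We use the following result [17, Theorem 6.4.1]. Given a strong separation oracle for a rational polyhedron whose defining inequalities have bounded encoding length, the ellipsoid method finds a point of the polyhedron or proves it empty. Its running time is polynomial in the dimension and that length.

At each query, return a violated LP constraint if there is one, and otherwise run Steps 2–5. Treat the point output by the method as one more query. As long as all cuts are correct, our answers are valid separation answers for $\mathcal P$. No correct cut is violated at a point of $\mathcal P$. So a set is returned within $L^{O(r_0)}$ queries, unless a cut is incorrect or the attempts run out.

There are $L^{O(r_0)}=2^{O(\log^2L)}$ calls of Remove in total, each with at most $K+1$ matrices. By Lemma 1 and a union bound, the failure probability is at most $2^{O(\log^2L)-\ell}\le2^{-\ell/2}$. If no set $\mathcal S^*$ exists, we stop at the same time limit. ∎

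*Proof of Theorem 1.* If $\mathcal K$ is admissible, which (1) decides, return it. Otherwise $\kappa^*\ge1$.

Run Theorem 2 for $\kappa=1,\dots,K$ with $\bar P=\mathbf e^T\mathbf p^{\max}$. Let $\kappa'$ be the fewest links omitted by any returned set. (If every run fails, return the empty set.) With high probability,

$$\kappa^*\le\kappa'\le O(w^{60})\kappa^*.$$

Now fix $\kappa=\kappa'$ and bisect on $\bar P\in[0,\mathbf e^T\mathbf p^{\max}]$. Move the upper end down after a success, keeping the returned set, and move the lower end up after a failure. With high probability, every run with $\bar P\ge P^*$ succeeds. So the lower end never exceeds $P^*$.

The total powers of admissible sets are rationals with $L^{O(1)}$ bits. Distinct values therefore differ by at least $2^{-L^{O(1)}}$. After $L^{O(1)}$ steps, the set kept at the upper end needs total power at most $P^*$. It omits $O(w^{60})\kappa'=O(w^{120})\kappa^*$ links. The total failure probability is at most $L^{O(1)}2^{-\ell/2}\le1/L$.

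Finally, $\mathbf A\mathbf q(\mathcal S)-\mathbf c$ vanishes on $\mathcal S$. So both terms of (2) are bounded as claimed. ∎
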